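\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sfC}{\mathsf C}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Thresholds for Pure State Selection\\
in Heavy-Tailed Spherical Spin Glasses}
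\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Gibbs measure of the pure spherical $p$-spin model, $p\ge3$, with symmetric regularly varying disorder of tail index $\alpha\le2p$. For $\alpha<2p$ the limiting free energy is known to be that of the largest monomial alone. This monomial has $2^{p-1}$ equivalent low-temperature states, and we ask how the other couplings divide the Gibbs mass among them.

The answer has a phase transition that the limiting free energy does not detect. In the model without repeated indices, the states have equal weights for $\alpha<4p/3$. For $\alpha>4p/3$ one state, up to the global spin flip, takes all the mass, which restores replica symmetry and ultrametricity. At the threshold the weights converge in law to the Gibbs measure of a Gaussian Sherrington--Kirkpatrick model on $p$ sites with a parity constraint. When repeated indices are allowed, the threshold moves to $\alpha=p$ and the limit law is not universal. The weights were previously known only for $\alpha<2$.

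At the critical exponent $\alpha=2p$, where the bulk may itself be glassy, we show at every temperature that the logarithmic weights of inequivalent sign patterns differ by at least order $\sqrt N$. This part also covers mixed models.
\end{abstract}

\tableofcontents

%=========================================================
\section{Introduction}
%=========================================================

With Gaussian disorder, the free energy of a spherical spin glass is given by the Crisanti--Sommers formula \cite{CS,Tal}. Much is also known about its Gibbs measure: generic models are ultrametric \cite{Pan}, and the low-temperature states of the pure model have been identified \cite{Sub}. Sawhney and Sellke \cite{SS} proved that the free energy keeps its Gaussian value when the $p$-spin couplings have a finite $2p$-th moment.

Kim \cite{Kim26} described the other side of this threshold. For regularly varying disorder of index $\alpha<2p$, the suitably normalized free energy has the same limit as that of the single monomial carrying the largest coupling. At $\alpha=2p$ this monomial competes with a Gaussian bulk. On the level of the free energy, the whole range $0<\alpha<2p$ is therefore one universality class.

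A monomial $\sigma_1\cdots\sigma_p$ is invariant under any even number of sign changes, so at low temperature it has $2^{p-1}$ states of equal weight. In earlier work, Kim \cite[Theorems 1.5 and 1.7]{Kim25} showed that for $\alpha<2$ the disordered model inherits these equal weights, and deduced that ultrametricity fails. Together the two papers raise a question.
\begin{quote}
\emph{Does the largest monomial describe the Gibbs measure throughout the range in which it describes the free energy? If not, what decides the weights of its states?}
\end{quote}
We find the exact range of tails in which the weights are equal, compute them beyond that range, and prove that selection of a sign pattern persists at $\alpha=2p$.

\smallskip\noindent
\textbf{A conceptual summary.}
Let $\alpha_\star=4p/3$ for the model without repeated indices used in \cite{Kim25}, and $\alpha_\star=p$ for the model with repeated indices used in \cite{Kim26,SS}. In the condensed phase we obtain the following picture, with precise hypotheses in Section~\ref{sec:model}.
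\begin{itemize}[leftmargin=2em]
\item \emph{Coexistence} ($\alpha<\alpha_\star$): there are $2^{p-1}$ pure states of equal weight.
\item \emph{A finite spin glass} ($\alpha=\alpha_\star$): the weights stay random and form the Gibbs measure of an Ising spin glass on $p$ sites. Without repeated indices this is a Gaussian Sherrington--Kirkpatrick (SK) model.
\item \emph{Selection} ($\alpha_\star<\alpha<2p$): the ground state of this finite spin glass takes all the mass, and the overlap is trivial up to the global flip.
\item \emph{Critical tails} ($\alpha=2p$): one sign pattern is still selected, whatever the phase of the bulk.
\end{itemize}

The mechanism behind the exponent $4p/3$ is linear response. The $p$ condensed spins exert a field on the other $N-p$ spins. The gain from aligning with this field is proportional to its squared length, which depends on the sign pattern through a relative fluctuation of order $N^{-1/2}$. One must resolve this small fluctuation even when $\alpha$ is close to $2p$ and the bulk is barely a perturbation. We never compute the bulk contribution. Its mean is the same in all states by symmetry, and we show that its variance is negligible once one explicit quadratic term is subtracted.

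\smallskip\noindent
\textbf{Related work and connections.}

\smallskip
\textbf{Non-Gaussian spherical models.}
The closest results are those of \cite{Kim25,Kim26}. The splitting into disjoint large monomials and a small remainder comes from these papers and from \cite{SS}. For the remainder we use Boedihardjo's tensor norm bound \cite{Boe}. The Bakry--\'Emery criterion was applied to spherical spin glasses at high temperature in \cite{GJ}; here it is applied around each condensate. The more recent papers \cite{KimC,CLS} study critical point counts under non-Gaussian disorder rather than Gibbs weights.

\smallskip
\textbf{Selection of states by fluctuations.}
The lifting of a degeneracy by weak perturbations is known in physics as order by disorder \cite{Vil}. Selection by $\sqrt N$ fluctuations of the disorder occurs in random field and Hopfield models \cite{AW,Kul}. Our effective interaction has the Hopfield form, with $p$ sites and $N-p$ patterns, and this explains its SK limit. The proof at $\alpha=2p$ combines Chatterjee's perturbative coupling method \cite{Cha} with a chain argument in the spirit of Erd\H os \cite{Erd}.

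%=========================================================
\section{Model, normalization, and main results}\label{sec:model}
%=========================================================

\subsection{The heavy-tailed spherical $p$-spin model}

Fix $p\ge3$ and $\beta\in(0,\infty)$. Let $J$ be a symmetric random variable such that $\bbP(|J|>t)$ is regularly varying of index $-\alpha$, with $0<\alpha\le2p$. Set
\[
d_N=\inf\Bigl\{t:\ \bbP(|J|>t)\le\tbinom{N+p-1}{p}^{-1}\Bigr\}=N^{p/\alpha+o(1)},
\qquad c_N=d_N/\sqrt N .
\]
We assume $c_N\to c_\infty\in(0,\infty]$. The case $c_\infty=\infty$, which includes all $\alpha<2p$, is called \emph{subcritical}, and there we put $b_N=d_N$. The case $c_\infty<\infty$ is \emph{critical}, and there $b_N=\sqrt N$.

We work with $u=\sigma/\sqrt N$ on the unit sphere of $\R^N$, with uniform probability measure $\mu_N$. For a multiset $I$ of indices, $u^I$ is the corresponding monomial, and $I+j$ is $I$ with $j$ adjoined. Let $(J_I)$ be independent copies of $J$, indexed by the multisets of size $p$ in $[N]$. The Hamiltonian and the Gibbs measure are
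\begin{equation}\label{eq:H}
H_N(u)=\frac N{b_N}\sum_I w_IJ_Iu^I,
\qquad G_N(\dd u)\propto e^{\beta H_N(u)}\mu_N(\dd u).
\end{equation}
We treat both standard conventions for the weights.
\begin{itemize}[leftmargin=2em]
\item In the \emph{multilinear model} \cite{Kim25}, $w_I=1$ if $I$ has no repeated index, and $w_I=0$ otherwise.
\item In the \emph{full model} \cite{Kim26,SS}, $w_I=(\prod_i k_i!)^{-1/2}$, where $k_i$ is the multiplicity of $i$ in $I$.
\end{itemize}

\subsection{The condensate and its sign patterns}

Let $I_*$ maximize $|J_I|$ over the $I$ without repeated indices, with ties broken lexicographically. Then $\Lambda_N=|J_{I_*}|/d_N$ converges in law to a Fr\'echet variable of index $\alpha$. We relabel the coordinates so that $I_*=[p]$, preserving the order within $I_*$ and within its complement. We also replace $u_1$ by $-u_1$ if necessary, so that $J_{[p]}>0$. From now on $(J_I)$ is the resulting array, and
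\[
u=(x,y),\qquad x=(u_i)_{i\le p},\qquad y=(u_j)_{j>p}.
\]

The free energy of one monomial of strength $h$ is \cite{Kim26}
\[
f_p(h)=\sup_{q\in[0,1)}\Bigl\{\tfrac12\log(1-q)+h(q/p)^{p/2}\Bigr\}.
\]
Let $h^\star=\sup\{h:f_p(h)=0\}\in(0,\infty)$. For $h>h^\star$ the maximizer $q=q(h)$ is unique, depends continuously on $h$, and satisfies
\begin{equation}\label{eq:q}
h\,(q/p)^{p/2-1}(1-q)=1,\qquad q>1-2/p .
\end{equation}
Indeed, the left side of the equation increases up to $q=1-2/p$ and then decreases. It exceeds $1$ somewhere because $f_p(h)>0$, and the maximizer is the larger of the two roots.

The \emph{condensation event} is $\mathcal C_N=\{\beta\Lambda_N>h^\star\}$. Its probability has a positive limit for every $\beta$. On it we write $q=q(\beta\Lambda_N)$. Put
\[
\Sigma=\{s\in\{\pm1\}^p:s_1\cdots s_p=1\},\qquad
W_N(s)=G_N(s_ix_i>0\text{ for all }i\le p).
\]
We write $s\sim s'$ if $s'=s$, or if $p$ is even and $s'=-s$. Equivalent patterns have equal weights, since $H_N$ is even when $p$ is even.

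\subsection{An effective Hamiltonian on $p$ sites}

\begin{defn}\label{def:K}
Write $\hat\imath=[p]\setminus\{i\}$. In the multilinear model set
\[
\theta_N=\frac{N^{3/2}}{d_N^2},\qquad
K_N(s)=\frac{q}{p(1-q)\Lambda_N^2}\sum_{i<i'\le p}g^N_{ii'}s_is_{i'},\qquad
g^N_{ii'}=\frac1{\sqrt N}\sum_{j>p}J_{\hat\imath+j}J_{\hat\imath'+j}.
\]
In the full model set
\[
\theta_N=\frac N{d_N},\qquad
K_N(s)=\frac{q}{p(1-q)\Lambda_N}\sum_{I}w_IJ_Is^I,
\]
where the sum runs over the multisets $I\ne[p]$ of size $p$ in $[p]$.

The limit $K$ is given by the same formulas, with $\Lambda_N$ replaced by a Fr\'echet variable $\Lambda$ conditioned on $\beta\Lambda>h^\star$, and with $q=q(\beta\Lambda)$. Its couplings are independent of each other and of $\Lambda$. They are $N(0,(\bbE J^2)^2)$ variables $g_{ii'}$ in the multilinear model (where $K$ is needed only for $\alpha\ge4$), and copies of $J$ in the full model.
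\end{defn}

In the two models $\theta_N$ equals $N^{3/2-2p/\alpha+o(1)}$ and $N^{1-p/\alpha+o(1)}$. These exponents change sign at $\alpha_\star=4p/3$ and $\alpha_\star=p$, respectively.

\subsection{Main theorems (subcritical and critical)}

Let $u^1,u^2,\dots$ be independent samples from $G_N$. Denote their overlaps by $R_{kl}=u^k\cdot u^l$, and the sign pattern of the first $p$ coordinates of $u^k$ by $s^k$.

\begin{thm}[Subcritical tails: the weights of the pure states]\label{thm:sub}
Assume $c_\infty=\infty$. In either model the following holds conditionally on $\mathcal C_N$. In probability,
\begin{equation}\label{eq:overlap}
\sum_{s\in\Sigma}W_N(s)\to1,\qquad
\int\Bigl(R_{12}-\frac qp\,s^1\cdot s^2\Bigr)^2\dd G_N^{\otimes2}\to0 .
\end{equation}
For all $s,s'\in\Sigma$,
\begin{equation}\label{eq:main}
\log\frac{W_N(s)}{W_N(s')}=\theta_N\bigl(K_N(s)-K_N(s')\bigr)+o_{\bbP}(1+\theta_N).
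\end{equation}

\smallskip\noindent
\emph{(i) Coexistence.} If $\theta_N\to0$, in particular if $\alpha<\alpha_\star$, then $W_N(s)\to2^{1-p}$ in probability for every $s\in\Sigma$.

\smallskip\noindent
\emph{(ii) Threshold.} If $\theta_N\to\theta\in(0,\infty)$, then, jointly with $\Lambda_N\Rightarrow\Lambda$,
\[
\bigl(W_N(s)\bigr)_{s\in\Sigma}\ \Rightarrow\
\Bigl(\frac{e^{\theta K(s)}}{\sum_{s'\in\Sigma}e^{\theta K(s')}}\Bigr)_{s\in\Sigma}.
\]

\smallskip\noindent
\emph{(iii) Selection.} Suppose $\theta_N\to\infty$, as is the case for $\alpha>\alpha_\star$. In the full model suppose also that $J$ has no atoms. With probability tending to one, the maximizers of $K_N$ on $\Sigma$ form a single $\sim$-class. The weight of this class tends to $1$. For the other $s\in\Sigma$, the quantity $-\theta_N^{-1}\log W_N(s)$ is bounded away from $0$ and $\infty$ in probability.
\end{thm}

For example, $\bbP(|J|>t)\sim t^{-4p/3}$ gives case (ii) of the multilinear model, with $\theta=(p!)^{3/(2p)}$.

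To remove the effect of the global flip, put $\bar R=R$ for odd $p$ and $\bar R=|R|$ for even $p$.

\begin{cor}[Where ultrametricity fails]\label{cor:ultra}
Work conditionally on $\mathcal C_N$. In case (iii), $\bar R_{12}-q\to0$ in probability, so the overlap is replica symmetric and in particular ultrametric. In cases (i) and (ii), $\bar R_{12}$ does not concentrate under $G_N^{\otimes2}$. In these two cases, if $p\notin\{3,4,6\}$,
\[
\liminf_{N\to\infty}\bbE\Bigl[G_N^{\otimes3}\bigl(\bar R_{23}<\min\{\bar R_{12},\bar R_{13}\}-q/p\bigr)\Bigm|\mathcal C_N\Bigr]>0,
\]
while for $p\in\{3,4,6\}$ the array $\bar R$ is asymptotically ultrametric.
\end{cor}

At criticality we allow an extra term in the Hamiltonian. Write $\|U\|_{C^1}$ for the supremum of $|U|+|\nabla U|$ over the unit ball.

\begin{thm}[Critical tails: selection at every temperature]\label{thm:crit}
Assume $c_\infty\in(0,\infty)$. Let $U_N$ be a random $C^1$ function, independent of the original couplings, with $\|U_N\|_{C^1}=O_\bbP(N)$. Let $G_N$ be the Gibbs measure of $H_N+U_N$, in either model. Fix $\eta\in(0,p^{-1/2})$ and set
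\[
\mathcal O_s=\{u:s_ix_i\ge\eta\text{ for all }i\le p\}.
\]
Then, for all $s\not\sim s'$ in $\{\pm1\}^p$,
\[
\lim_{\delta\downarrow0}\limsup_{N\to\infty}
\bbP\Bigl(\Bigl|\log\frac{G_N(\mathcal O_s)}{G_N(\mathcal O_{s'})}\Bigr|\le\delta\sqrt N\Bigr)=0 .
\]
In particular, $G_N(\,\cdot\mid\min_i|x_i|\ge\eta)$ gives mass $1-o_\bbP(1)$ to a single $\sim$-class.
\end{thm}

\begin{rem}
One may take for $U_N$ the other layers of a mixed model, provided each has supremum norm $O_\bbP(N)$; the gradient bound then follows by polarization. The set $\{\min_i|x_i|\ge\eta\}$ carries almost all of $G_N$ when $\Lambda_N$ is large enough in terms of $\beta$, $\eta$ and the supremum per spin of the remaining terms. This is because $x_1\cdots x_p$ stays a fixed amount below its maximum $p^{-p/2}$ outside that set.

Theorem~\ref{thm:crit} gives only a lower bound on the splitting, and makes no claim about the structure inside the selected set. We do not treat condensation on a subcritical layer of a mixed model.
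\end{rem}

%=========================================================
\section{Background: extreme couplings and concentration}
%=========================================================

\subsection{Planting the largest coupling}

The \emph{level} $k(I)$ is the number of indices of $I$ outside $[p]$, counted with multiplicity. There are $O(N^k)$ multisets of level $k$. Set $\eps_0=1/(10p)$ and $\tau_p=d_NN^{-\eps_0}$. For $0\le k<p$ choose $\tau_k=N^{k/\alpha+o(1)}$ with $N^k\bbP(|J|>\tau_k)\to0$. Since $\eps_0<1/\alpha$, we have $\tau_k\le\tau_p$ for large $N$.

A multiset of level $p$ is a \emph{spike} if $|J_I|>\tau_p$. The array is \emph{regular} if
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item $|J_I|\le\tau_{k(I)}$ for every $I\ne[p]$ of level less than $p$;
\item there are at most $N^{1/4}$ spikes, they are pairwise disjoint, and none has a repeated index.
\end{enumerate}
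For $\lambda>0$, let $\bbP^\lambda$ be the law under which the couplings are independent, $J_{[p]}$ is distributed as $|J|$ given $|J|>\lambda d_N$, and all others are distributed as $J$.

\begin{lem}\label{lem:plant}
For every event $\mathcal E$ concerning the relabelled array,
$\bbP(\mathcal E,\Lambda_N>\lambda)\le C_\lambda\bbP^\lambda(\mathcal E)$.
Moreover, the array is regular with $\bbP^\lambda$-probability tending to one.
\end{lem}

\begin{proof}
Take a union bound over the position of $I_*$ and drop the requirement of maximality. For a fixed position, relabelling and reversing $u_1$ preserve the law of the other couplings. This gives the constant $\binom Np\bbP(|J|>\lambda d_N)$, which tends to $\lambda^{-\alpha}$.

Property (a) follows from the choice of $\tau_k$. For (b), note that $\bbP(|J|>\tau_p)\le N^{-p+1/5+o(1)}$. The expected numbers of spikes, of spikes with a repeated index, and of intersecting pairs are thus at most $N^{1/5+o(1)}$, $N^{-4/5+o(1)}$ and $N^{-3/5+o(1)}$.
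\end{proof}

Under $\bbP^\lambda$, condition on regularity, on the level-zero couplings, and on the positions and values of the spikes. The remaining couplings, which we call the \emph{bulk}, are then independent and symmetric. Each has the law of $J$ given $|J|\le\tau_{k(I)}$.

\subsection{Three known inequalities}

For a homogeneous polynomial $B=\sum_Ia_Iu^I$ of degree $p$, form the tensor with entry $a_I$ at the nondecreasing arrangement of $I$ and zeros elsewhere. Let $\|B\|$ be its injective norm, and let $|B|_2=(\sum_Ia_I^2)^{1/2}$. Then $\|B\|\le|B|_2$. On the unit ball, $|B|$, $|\nabla B|$ and $\|\nabla^2B\|_{\rm op}$ are at most $p^2\|B\|$.

\begin{prop}[{\cite[Corollary 1.6]{Boe}}]\label{prop:norm}
If the $a_I$ are independent and centered, with $|a_I|\le\tau$ and $\bbE a_I^2\le\varsigma^2$, then
\[
\bbE\|B\|\le C_p(\varsigma\sqrt N+\tau\log^2N),\qquad
\bbP(\|B\|\ge\bbE\|B\|+t)\le Ce^{-ct^2/\tau^2}.
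\]
\end{prop}

\begin{prop}[{\cite[Theorem 1.2(1)]{KM}}]\label{prop:BE}
Let $e^{-V}\dd\mathrm{vol}$ be a probability measure, with $V$ smooth, on a compact connected oriented Riemannian manifold with smooth convex boundary. If $\mathrm{Ric}+\nabla^2V\ge\varrho>0$, then the variance of every smooth $f$ is at most $\varrho^{-1}$ times the mean of $|\nabla f|^2$.
\end{prop}

As a standard consequence, centered $1$-Lipschitz functions have $L^r$ norm at most $C_r\varrho^{-1/2}$; see \cite[Section 3.1]{Led}.

Finally, we use the Efron--Stein inequality \cite[Theorem 3.1]{BLM} in the following form. If $F$ is a square-integrable function of independent variables $(a_I)$, and $F_I$ is obtained by setting $a_I=0$, then
\begin{equation}\label{eq:ES}
\Var F\le\sum_I\bbE(F-F_I)^2 .
\end{equation}

%=========================================================
\section{Proof of the main theorems}
%=========================================================

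Sections~\ref{sec:split}--\ref{sec:subproof} treat $c_\infty=\infty$. Section~\ref{sec:crit} treats the critical case and does not use them.

\subsection{Spike/bulk split and bulk moment bounds}\label{sec:split}

Work under $\bbP^\lambda$ with $\lambda=h^\star/\beta$, conditioned as described after Lemma~\ref{lem:plant}. Put $a_I=\beta w_IJ_I/d_N$ and $h=a_{[p]}$. Fix $\gamma>0$ and assume
\begin{equation}\label{eq:gap}
h^\star+\gamma\le h\le1/\gamma,\qquad |a_I|\le h-\gamma\ \text{ for every spike }I.
\end{equation}
Under $\bbP$, the two largest values of $|J_I|/d_N$ converge to the two largest points of a Poisson process with continuous intensity. Hence the probability that $\mathcal C_N$ holds and \eqref{eq:gap} fails tends to zero as $N\to\infty$ and then $\gamma\downarrow0$. By Lemma~\ref{lem:plant}, it suffices to prove our error bounds uniformly over conditionings that satisfy \eqref{eq:gap}. Constants below depend only on $p,\beta,\gamma$ and the law of $J$, and $N$ is large.

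Decompose
\[
\beta H_N/N=L+B^0+B^1+B^2,\qquad L=h\,x_1\cdots x_p+\sum_{I\text{ spike}}a_Iu^I .
\]
Here $B^0$ contains the other terms of level zero, $B^1$ those of level one, and $B^2$ the bulk terms of level at least two. Only $B^1$ and $B^2$ are still random, and $B^0=0$ in the multilinear model. Let $\kappa^2$ be the maximum of $\bbE a_I^4$ over the bulk, so that also $\bbE a_I^2\le\kappa$.

\begin{lem}\label{lem:bulk}
Let $\eps^2=C_1(c_N^{-1}+N^{-\eps_0/2})$, with $C_1$ large. Then $\|B^0\|\le\eps^2$, every bulk coefficient satisfies $|a_I|\le\eps^2$, and
\[
\mathcal A=\{\|B^1\|+\|B^2\|\le\eps^2\}
\]
has probability at least $1-C\exp(-cN^{\eps_0})$. Moreover,
\begin{equation}\label{eq:kappa}
\eps^2N^3\kappa^2=o(1+N^3/d_N^4).
\end{equation}
\end{lem}

\begin{proof}
All coefficients of $B^0,B^1,B^2$ are at most $\beta N^{-\eps_0}$ in modulus. For bulk coefficients, $N\bbE a_I^2\le Cc_N^{-2}$ if $\alpha>2$. If $\alpha\le2$, Karamata's theorem gives $N\bbE a_I^2\le N^{1-p+o(1)}$. The first claims now follow from Proposition~\ref{prop:norm} with $t=N^{-\eps_0/2}$.

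If $\alpha>4$, then $\kappa^2\le Cd_N^{-4}$, and \eqref{eq:kappa} holds because $\eps\to0$. If $\alpha\le4$, a bulk coefficient of level $k$ satisfies
\[
\bbE a_I^4\le d_N^{-4}\tau_k^{4-\alpha}N^{o(1)}\le N^{-4(p-k)/\alpha-k+o(1)}\le N^{-p+o(1)} .
\]
So $N^3\kappa^2\le N^{o(1)}$, while $\eps\le N^{-c}$ because $\alpha\le4<2p$.
\end{proof}

We call a homogeneous polynomial $B$ of degree $p$ \emph{admissible} if $\|B\|\le3\eps^2$.

\subsection{The Gibbs measure near one condensate}

Let $z$ consist of the coordinates that occur in spikes; these are among the coordinates of $y$. Put $v=(x,z)\in\R^n$, where $n\le p(N^{1/4}+1)$. Under $\mu_N$ we have $u=(v,\sqrt{1-|v|^2}\,\omega)$, where $\omega$ is uniform on $\mathbb S^{N-n-1}$ and $v$ is independent of $\omega$, with density proportional to $(1-|v|^2)^{(N-n-2)/2}$. With $q=q(h)$, set
\[
\Phi(v)=\tfrac12\log(1-|v|^2)+L(v),\quad
x_s=\sqrt{q/p}\;s,\quad v_s=(x_s,0),\quad \dist(v)=\min_{s\in\Sigma}|v-v_s| .
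\]

\begin{lem}\label{lem:Phi}
There are constants $c,\rho>0$, with $2\rho<\min\{\sqrt{q/p},1-\sqrt q\}$, such that $\nabla^2\Phi\le-c$ on each ball $\{|v-v_s|\le\rho\}$, $s\in\Sigma$, and $\Phi(v)\le f_p(h)-c\dist(v)^2$ for all $|v|<1$.
\end{lem}

\begin{proof}
We have $\Phi(v_s)=f_p(h)$, and $\nabla\Phi(v_s)=0$ by \eqref{eq:q}. Since $p\ge3$, the spikes do not contribute to $\nabla^2\Phi(v_s)$. Using \eqref{eq:q} again, $(1-q)\nabla^2\Phi(v_s)$ has eigenvalue $-1$ in the $z$ directions, eigenvalue $-2$ in the $x$ directions orthogonal to $s$, and eigenvalue $p-2-2q/(1-q)<0$ in the direction of $s$. The matrix $\nabla^2L$ is block diagonal, so $\nabla^2\Phi$ is Lipschitz in operator norm near $v_s$, uniformly in $n$. This proves the first claim, and the second inside the balls.

By the AM--GM inequality and the disjointness of the spikes,
\[
\Phi(v)\le\tfrac12\log(1-|x|^2-|z|^2)+h\,x_1\cdots x_p+(h-\gamma)p^{-p/2}|z|^p .
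\]
The last two terms sum to at most $h(|v|^2/p)^{p/2}$. Hence the right side is at most $f_p(h)$, with equality only at the points $v_s$. It depends only on the $p+2$ variables $(h,x,|z|)$, so compactness gives a uniform gap outside the balls.
\end{proof}

For $s\in\Sigma$ define
\[
\Omega_s=\{u:|v-v_s|\le\rho\},\qquad F_s(B)=\log\int_{\Omega_s}e^{N(L+B)}\dd\mu_N .
\]
Let $\av\cdot$, $\var$ and $\cov$ refer to the corresponding probability measure on $\Omega_s$. We write $\av\cdot_B$ when $B$ needs to be shown, and reserve $\bbE$ and $\Var$ for the disorder. Put
\[
m=\av y,\qquad \Upsilon=|m|^4+N^{-1}.
\]

Let $\mathcal G$ be the group of coordinate sign changes of $y$ that preserve $L$. It preserves $\Omega_s$ and the law of the bulk. For every $j>p$, some element of $\mathcal G$ reverses $y_j$: if $j$ belongs to a spike, reverse one more coordinate of that spike.

\begin{lem}\label{lem:local}
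Let $B$ be admissible.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item For $r\ge C\eps$ we have $\int_{\dist(v)\ge r}e^{N(L+B)}\dd\mu_N\le e^{F_s(B)-cNr^2}$. In particular, $\av{|v-v_s|^2}\le C\eps^2$.
\item For smooth $f$ on $\R^N$, $\var f\le CN^{-1}\av{|\nabla f|^2}$.
\item $|m|^2\le C\av{|\nabla B|^2}_0\le C\eps^4$.
\item $\|\av{yy^\top}\|_{\rm op}\le C\eps^2$ and $\|\av{yy^\top}\|_{\rm HS}^2\le C\Upsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) In the variables $(v,\omega)$, the integrand is a constant multiple of
\[
\exp\bigl((N-n-2)\Phi(v)+O(n+N\eps^2)\bigr).
\]
The ball $|v-v_s|\le N^{-1/2}$ has volume at least $N^{-n}$, and $\Phi\ge f_p(h)-C/N$ on it. The volume of the unit ball is bounded in all dimensions. Since $n\log N\le N\eps^2$, the claim follows from Lemma~\ref{lem:Phi}.

(b) Give $\{|v-v_s|\le\rho\}\times\mathbb S^{N-n-1}$ the product metric, for which its boundary is convex. The measure has density $e^{-V}$, where up to a constant
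\[
V=-N\Phi(v)+\tfrac{n+2}2\log(1-|v|^2)-NB(u(v,\omega)).
\]
The map $(v,\omega)\mapsto u$ has bounded first and second derivatives along unit-speed geodesics. Therefore
\[
\mathrm{Ric}+\nabla^2V\ge\min\{cN,\,N-n-2\}-Cn-CN\eps^2\ge c'N,
\]
and Proposition~\ref{prop:BE} applies.

(c) Let $\Xi(t)=\av{|\nabla B|^2}_{tB}$ for $t\in[0,1]$. By (b) and Cauchy--Schwarz,
\[
|\Xi'(t)|=N|\cov(|\nabla B|^2,B)|\le C\|B\|\,\Xi(t),
\]
so $\Xi(t)\le C\Xi(0)$. In the same way, $|\frac{\dd}{\dd t}\av{e\cdot y}_{tB}|\le C\Xi(t)^{1/2}$ for every unit vector $e$. Finally, $\av y_0=0$ by $\mathcal G$-invariance.

(d) By (b), the matrix $\av{yy^\top}-mm^\top$ has operator norm at most $C/N$. Its Hilbert--Schmidt norm is therefore at most $C/\sqrt N$. Now use (c).
\end{proof}

\subsection{Response to the bulk couplings}

A polynomial with only level-one terms has the form $f=\phi_f(x)\cdot y$. Here $\phi_f(x)=\sum_Sx^Se_S$, where $S$ runs over the multisets of size $p-1$ in $[p]$, and $\sum_S|e_S|^2=|f|_2^2$. Define the quadratic form
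\[
Q_s(f)=\tfrac N2(1-q)\,|\phi_f(x_s)|^2 .
\]

\begin{lem}[Level one]\label{lem:one}
At every admissible $B$, the Hessian of $F_s$ in the level-one coefficients differs from that of $Q_s$ by at most $CN\eps$ in operator norm.
\end{lem}

\begin{proof}
We must show that, for level-one polynomials with $|f|_2=|g|_2=1$,
\begin{equation}\label{eq:susc}
N\cov(f,g)=(1-q)\,\phi_f(x_s)\cdot\phi_g(x_s)+O(\eps).
\end{equation}
The gradient of $f-\phi_f(x_s)\cdot y$ is bounded by $C(|x-x_s|+\sum_S|e_S\cdot y|)$. Its mean square is $O(\eps^2)$ by Lemma~\ref{lem:local}(a),(d). By Lemma~\ref{lem:local}(b), it therefore suffices to take $f=e\cdot y$ and $g=e'\cdot y$ for unit vectors $e,e'$.

Regard $e$ as a vector of $\R^N$ with zero $x$-component. The tangent field $X=e-fu$ on the sphere has divergence $-(N-1)f$. With $P=L+B$, Euler's identity gives $X\cdot\nabla P=\partial_eP-pPf$. Let $\chi(v)$ be a smooth cutoff with bounded gradient, equal to $1$ for $|v-v_s|\le\rho/2$ and supported in the interior of $\Omega_s$. The divergence of $\chi\,(g-\av g)e^{NP}X$ integrates to zero. Removing the cutoff by Lemma~\ref{lem:local}(a), we get
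\[
e\cdot e'-\av{fg}=N\cov(g,\Theta)+O(e^{-cN}),\qquad
\Theta=(1-N^{-1}+pP)f-\partial_eP .
\]
By \eqref{eq:q}, $1+pL(v_s)=1/(1-q)$. Also $|\nabla\partial_eL|\le C|z|$, because $p\ge3$ and $e$ has no $x$-component. Consequently
\[
\Bigl|\nabla\Bigl(\Theta-\frac f{1-q}\Bigr)\Bigr|\le C\bigl(|v-v_s|+|f|+\eps^2\bigr).
\]
The mean square of the right side is $O(\eps^2)$, so $N\cov(g,\Theta)=N\cov(f,g)/(1-q)+O(\eps)$. Since $\av{fg}=O(\eps^2)$, this proves \eqref{eq:susc}.
\end{proof}

For higher levels we need a bound that remains useful when some entries of $m$ are much larger than $N^{-1/2}$. Put $\nu_j=|m_j|+N^{-1/2}$. For $I$ of level $k\ge2$, list the values $\nu_j$ over the indices $j>p$ of $I$, with multiplicity. Let $\Gamma_I$ be the product of the $k-1$ largest.

\begin{lem}[Higher levels]\label{lem:high}
Let $B$ be admissible and $k(I)\ge2$. Then $\var(u^I)\le C\Gamma_I^2/N$. If the coefficient of $u^I$ is changed by at most $1$ and $B$ stays admissible, then $\Gamma_I$ changes by a bounded factor. Moreover,
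\begin{equation}\label{eq:sums}
\sum_{k(I)\ge2}\av{u^I}^2\le C\Upsilon,\qquad
\sum_{k(I)\ge2}\Gamma_I^4\le CN\Upsilon .
\end{equation}
\end{lem}

\begin{proof}
The Poincar\'e inequality gives $\av{|y_j|^r}^{1/r}\le C_r\nu_j$. Every nonzero partial derivative of $u^I$ retains at least $k-1$ of its $y$-factors. H\"older's inequality thus yields $\av{|\nabla u^I|^2}\le C\Gamma_I^2$, which proves the variance bound.

Along $B+tu^I$ we have $|\dot m_j|=N|\cov(y_j,u^I)|\le C\Gamma_I$. The $k-1$ order statistics that make up $\Gamma_I$ are therefore Lipschitz in $t$, with derivatives at most $C\Gamma_I$ in modulus. Since all $\nu_j\le2$, each of them is at least $c\Gamma_I$. Hence $|\frac{\dd}{\dd t}\log\Gamma_I|\le C$ almost everywhere.

For \eqref{eq:sums}, fix the part $S$ of $I$ inside $[p]$ and sum over all ordered $k$-tuples of outside indices. With an independent replica $(x',y')$,
\[
\sum_{j_1,\dots,j_k}\av{x^Sy_{j_1}\cdots y_{j_k}}^2
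=\av{x^S(x')^S(y\cdot y')^k}\le\av{(y\cdot y')^2}=\|\av{yy^\top}\|_{\rm HS}^2\le C\Upsilon .
\]
Finally, each choice of the $k-1$ indices in $\Gamma_I$ arises from at most $CN$ multisets $I$. Thus $\sum_{k(I)=k}\Gamma_I^4\le CN(\sum_j\nu_j^4)^{k-1}$, and $\sum_j\nu_j^4\le8\Upsilon\le16$.
\end{proof}

\subsection{Concentration of the remainder}

\begin{prop}\label{prop:var}
Let $E_s=F_s(B^1+B^2)-Q_s(B^1)$. The law of $E_s$ does not depend on $s\in\Sigma$, and $\Var E_s=o(1+N^3/d_N^4)$.
\end{prop}

\begin{proof}
The map $x_i\mapsto s_is_i'x_i$ preserves $L$ and the law of the bulk. It exchanges $(\Omega_s,x_s)$ with $(\Omega_{s'},x_{s'})$. This proves the first claim.

Write $F=F_s(B^1+B^2)$ and $\psi(B^1)=\bbE[E_s\mid B^1]$, so that
\[
\Var E_s=\bbE\Var(F\mid B^1)+\Var\psi .
\]
All quantities below are deterministically bounded by a power of $N$. By Lemma~\ref{lem:bulk}, the complement of $\mathcal A$ contributes less than any power of $1/N$ to their expectations. We omit such errors from the displays.

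\emph{Step 1: levels at least two.}
Let $\av\cdot_I$ and $\Gamma_{I,0}$ be evaluated with $a_I$ set to zero, so that they are independent of $a_I$. On $\mathcal A$, the whole segment from $a_I$ to $0$ is admissible. Taylor's formula and Lemma~\ref{lem:high} give
\begin{gather*}
|F-F_I|\le N|a_I|\,|\av{u^I}_I|+CNa_I^2\Gamma_{I,0}^2,\\
|\av{u^I}_I-\av{u^I}|\le C|a_I|\Gamma_{I,0}^2,\qquad \Gamma_{I,0}\le C\Gamma_I .
\end{gather*}
We square the first bound and use independence, and then apply the other two:
\begin{align*}
\bbE(F-F_I)^2&\le CN^2\bigl(\kappa\,\bbE\av{u^I}_I^2+\kappa^2\,\bbE\Gamma_{I,0}^4\bigr)\\
&\le CN^2\bigl(\kappa\,\bbE\av{u^I}^2+\kappa^2\,\bbE\Gamma_I^4\bigr).
\end{align*}
By \eqref{eq:ES} and \eqref{eq:sums},
\begin{equation}\label{eq:v2}
\bbE\Var(F\mid B^1)\le C(N^2\kappa+N^3\kappa^2)\,\bbE\Upsilon .
\end{equation}

The measure $\av\cdot_0$ does not depend on the bulk, and $\sum_I|\nabla u^I|^2\le p^2N$ on the sphere. Hence $\bbE\av{|\nabla(B^1+B^2)|^2}_0\le p^2N\kappa$. Using both bounds of Lemma~\ref{lem:local}(c), we obtain
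\[
\bbE\Upsilon\le C\eps^4\min\{1,N\kappa\}+N^{-1}.
\]
Since $N\kappa\le N^{-1/2}(1+N^3\kappa^2)$ and $N^{-1/2}\le\eps^2$, the right side of \eqref{eq:v2} is at most $C\eps^2N^3\kappa^2+o(1)$.

\emph{Step 2: level one.}
Regard $\psi(f)=\bbE F_s(f+B^2)-Q_s(f)$ as a function of an arbitrary level-one polynomial $f$. Its partial derivatives at $0$ are $N\bbE\av{x^Sy_j}_{B^2}$, and these vanish by $\mathcal G$-invariance. By Lemma~\ref{lem:one}, $\|\nabla^2\psi\|_{\rm op}\le CN\eps$ on the convex set $\{\|f\|\le2\eps^2\}$. On $\mathcal A$ we therefore have $|\nabla\psi(B^1)|\le CN\eps|B^1|_2$. With a subscript $I$ again indicating $a_I=0$, we also have
\[
|\psi-\psi_I|\le|a_I|\,|(\partial_I\psi)_I|+CN\eps a_I^2,\qquad
|(\partial_I\psi)_I|\le|\partial_I\psi|+CN\eps|a_I| .
\]
There are $O(N)$ coefficients of level one, and $(\partial_I\psi)_I$ is independent of $a_I$. So \eqref{eq:ES} gives
\[
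\Var\psi\le CN^2\eps^2\bigl(\kappa\,\bbE|B^1|_2^2+N\kappa^2\bigr)\le C\eps^2N^3\kappa^2 .
\]
Combining the two steps with \eqref{eq:kappa} completes the proof.
\end{proof}

\subsection{Proof of the subcritical theorem}\label{sec:subproof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
\emph{Step 1: pure states.}
On $\mathcal A$ the polynomial $B=B^0+B^1+B^2$ is admissible. Each $\Omega_s$ lies in the orthant of $s$. Lemma~\ref{lem:local}(a) with $r=\rho$ shows that $\bigcup_s\Omega_s$ has Gibbs mass $1-O(e^{-cN})$, and that
\[
\log\frac{W_N(s)}{W_N(s')}=F_s(B)-F_{s'}(B)+O(e^{-cN}).
\]
For independent samples from $\Omega_s$ and $\Omega_{s'}$, parts (a) and (d) of the same lemma give $x\cdot x'-x_s\cdot x_{s'}\to0$ and $y\cdot y'\to0$ in mean square. This proves \eqref{eq:overlap}.

\emph{Step 2: the expansion.}
By Lemma~\ref{lem:local}(a),
\[
F_s(B)-F_s(B^1+B^2)=N\int_0^1\av{B^0}_{tB^0+B^1+B^2}\,\dd t=NB^0(x_s)+O(\eps N|B^0|_2).
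\]
Proposition~\ref{prop:var} and Chebyshev's inequality give $E_s-E_{s'}=o_\bbP(1+N^{3/2}/d_N^2)$. We now remove the conditioning. In the full model, $N|B^0|_2=O_\bbP(\theta_N)$ and $N^{3/2}/d_N^2=\theta_N/c_N$. In both models, therefore,
\begin{equation}\label{eq:exp}
\log\frac{W_N(s)}{W_N(s')}=N\bigl(B^0(x_s)-B^0(x_{s'})\bigr)+Q_s(B^1)-Q_{s'}(B^1)+o_\bbP(1+\theta_N).
\end{equation}

Expand the square in $Q_s(B^1)$. The diagonal terms do not depend on $s$. The others are bounded multiples of $Nd_N^{-2}\sum_jJ_{S+j}J_{S'+j}$ with $S\ne S'$, and are $O_\bbP(N^{3/2}/d_N^2)$ if $\alpha>2$. If $\alpha\le2$, then under the conditioning of Section~\ref{sec:split},
\[
\bbE Q_s(B^1)\le N^{2+o(1)}d_N^{-2}\tau_1^{2-\alpha}=N^{1-2(p-1)/\alpha+o(1)}\to0 .
\]
In all cases,
\begin{equation}\label{eq:Qdiff}
Q_s(B^1)-Q_{s'}(B^1)=O_\bbP(N^{3/2}/d_N^2)+o_\bbP(1).
\end{equation}

In the full model, \eqref{eq:Qdiff} is $o_\bbP(1+\theta_N)$. Equation \eqref{eq:q} gives $\beta(q/p)^{p/2}=q/(p(1-q)\Lambda_N)$, so $NB^0(x_s)=\theta_NK_N(s)$.

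In the multilinear model $B^0=0$. Since $s^{\hat\imath}=s_i$ for $s\in\Sigma$,
\[
Q_s(B^1)=\frac{N\beta^2(1-q)}{2d_N^2}\Bigl(\frac qp\Bigr)^{p-1}\sum_{j>p}\Bigl(\sum_{i\le p}s_iJ_{\hat\imath+j}\Bigr)^2 .
\]
By \eqref{eq:q}, this equals $\theta_NK_N(s)$ plus a term independent of $s$. This proves \eqref{eq:main} in both models. Part (i) follows from \eqref{eq:exp} and \eqref{eq:Qdiff}.

\emph{Step 3: the law of $K_N$.}
We return to $\bbP$. In the full model, the couplings with repeated indices play no role in the choice of $I_*$. Those in $K_N$ are thus independent copies of $J$, independent of $\Lambda_N$.

In the multilinear model, cases (ii) and (iii) force $\alpha\ge4$. Given all the moduli $|J_I|$, the signs of the $J_{\hat\imath+j}$ are independent and uniform. Hence $(g^N_{ii'})_{i<i'}$ is conditionally a sum over $j$ of independent centered vectors. Its covariance matrix is diagonal, with entries $N^{-1}\sum_jJ_{\hat\imath+j}^2J_{\hat\imath'+j}^2$. By the law of large numbers and Lemma~\ref{lem:plant}, these entries tend to $(\bbE J^2)^2$ and the largest summand tends to zero, in probability. Lindeberg's theorem gives the Gaussian limit conditionally on the moduli, and hence independently of $\Lambda_N$.

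In both models, $(\Lambda_N,K_N)\Rightarrow(\Lambda,K)$ conditionally on $\mathcal C_N$. This and \eqref{eq:main} give (ii). For (iii) it remains to see that $K(s)\ne K(s')$ almost surely when $s\not\sim s'$ in $\Sigma$. Then $s'\ne\pm s$, so there are $i,i'$ with $s_i=s_i'$ and $s_{i'}=-s'_{i'}$. The difference $K(s)-K(s')$ contains, with a nonzero coefficient, the variable $g_{ii'}$ in the multilinear model and the coupling of $x_i^{p-1}x_{i'}$ in the full model. That variable has no atoms and is independent of the others.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ultra}]
Case (iii) follows from \eqref{eq:overlap}. In cases (i) and (ii), all limiting weights are positive, and $\Sigma$ contains more than one class. Take $s^1=(1,\dots,1)$, and obtain $s^2$ and $s^3$ by reversing the coordinates $\{1,2\}$ and $\{3,4\}$. The scalar products are $p-4$, $p-4$ and $p-8$. This gives the stated violation for odd $p\ge5$ and even $p\ge8$. For $p=3,4,6$, any two inequivalent patterns give the same value of $p\bar R/q$, namely $-1$, $0$ and $2$. Such an array is ultrametric.
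\end{proof}

\subsection{Proof of the critical theorem}\label{sec:crit}

Now $\alpha=2p\ge6$, so $\bbE|J|^5<\infty$. Conditioning on $U_N$ and using tightness, we may take it deterministic with $\|U_N\|_{C^1}\le CN$. Relabelling preserves this norm, and all estimates below are uniform over such $U_N$. Also $\limsup_N\bbP(\Lambda_N\le\lambda)\to0$ as $\lambda\downarrow0$. By the union bound of Lemma~\ref{lem:plant}, we may therefore work under $\bbP^\lambda$, with no further conditioning.

Write $H=H_N+U_N$. Then
\begin{equation}\label{eq:C1}
\|H\|_{C^1}=O_\bbP(N).
\end{equation}
For the bulk of a regular array this follows from Proposition~\ref{prop:norm}. The other terms are finitely many level-zero monomials and a family of disjoint spikes, and $\max_I|J_I|=O_\bbP(\sqrt N)$.

In this subsection $F_s=\log\int_{\mathcal O_s}e^{\beta H}\dd\mu_N$, and $\av\cdot_s$ is the Gibbs average on $\mathcal O_s$. For a multiset $S$ of size $p-1$ in $[p]$, put $J_S=(J_{S+j})_{j>p}$ and $w_S=w_{S+j}$. The level-one part of $H$ is
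\[
H^1=\sqrt N\,\phi(x)\cdot y,\qquad \phi(x)=\sum_Sw_Sx^SJ_S .
\]
Let $\zeta\in\{0,\pm1\}^{N-p}$ be the vector of signs of $J_{\{2,\dots,p\}}$, and define
\[
\sfC=\zeta\zeta^\top+\sum_SJ_SJ_S^\top,\qquad M(y)=\frac1N\,y^\top\sfC y\ge0 .
\]
The next lemma says that the bulk responds to the condensate, whatever its phase.

\begin{lem}\label{lem:response}
For every $s\in\{\pm1\}^p$, we have $1/\av M_s=O_\bbP(1)$.
\end{lem}

\begin{proof}
Put $H'=H-H^1$ and $r=\av M_s^{1/2}$. We have $\|H^1\|_{C^1}=O_\bbP(N)$ by the law of large numbers. By \eqref{eq:C1}, we may work on the event that $H$ and $H'$ have $C^1$ norm at most $DN$. Constants may depend on $D$.

First, $\av{|y|^2}_s\ge c$. Indeed, $|H|\le DN$ and $\mu_N(\mathcal O_s)\ge e^{-CN}$, whereas $\mu_N(|y|\le t)\le N^Ct^{N-p-2}$.

At fixed $x$, the field $|y|^2\zeta-(\zeta\cdot y)y$ is tangent to the sphere on which $y$ lies. Its divergence is $-(N-p-1)\zeta\cdot y$. Integration by parts gives
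\[
\beta\av{|y|^2\,\zeta\cdot\nabla_yH}_s=\av{(N-p-1+\beta\,y\cdot\nabla_yH)\,\zeta\cdot y}_s=O(N^{3/2}r).
\]
Uniformly in $x$, we have $\zeta\cdot\phi(x)/N=\bbE|J|\,x_2\cdots x_p+o_\bbP(1)$. On $\mathcal O_s$, the product $x_2\cdots x_p$ has constant sign and modulus at least $\eta^{p-1}$. With $Y=N^{-3/2}\zeta\cdot\nabla_yH'$, it follows that
\begin{equation}\label{eq:resp}
c\le Cr+\av{|Y|}_s+o_\bbP(1).
\end{equation}

Let $\av\cdot'$ be the Gibbs average of $H'$ on $\mathcal O_s$. The function $H'$ is independent of the level-one couplings. Given $H'$ with $\|H'\|_{C^1}\le DN$, Hoeffding's lemma yields $\bbE e^{tN|Y(u)|}\le2e^{t^2D^2N/2}$ for every $u$ and $t>0$. By Markov's inequality,
\[
\log\av{e^{tN|Y|}}'\le t^2D^2N/2+O_\bbP(1).
\]
Similarly, $\av{H^1}'$ has conditional second moment at most $CN$. By Jensen's inequality, the relative entropy of $\av\cdot_s$ with respect to $\av\cdot'$ satisfies
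\[
\beta\av{H^1}_s-\log\av{e^{\beta H^1}}'\le\beta\av{H^1}_s-\beta\av{H^1}'\le CNr+o_\bbP(N).
\]
The entropy inequality now gives $\av{|Y|}_s\le Cr/t+tD^2/2+o_\bbP(1)$. Insert this in \eqref{eq:resp} with a small fixed $t$ to obtain $r\ge c'-o_\bbP(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
There is a set $T\subset[p]$ of size $p-2$ with $s^T\ne(s')^T$. Otherwise, comparing sets that differ in one element would give $s'=\pm s$, with the minus sign possible only for even $p$. Exchanging $s$ and $s'$ if necessary, we have $x^T\ge\eta^{p-2}$ on $\mathcal O_s$ and $x^T<0$ on $\mathcal O_{s'}$.

Let $A$ be the symmetric matrix with zero diagonal and $A_{jl}=J_{T+j+l}$ for distinct $j,l>p$. It contributes $\frac12\sqrt N\,x^T(y^\top Ay)$ to $H$, and it is independent of $\sfC$. We will bias $A$ slightly towards $\sfC$, which favors $s$ over $s'$.

\emph{Step 1: a small change of law.}
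With probability tending to one, $\max_{j,l}|\sfC_{jl}|\le\sqrt N$ and $\|\sfC\|_{\rm HS}\le\tr\sfC\le CN$. Let $(V_{jl})_{j<l}$ be uniform on $[-1,1]$, independent of each other and of everything else. For $t\in[0,1]$ set
\[
A^t_{jl}=|A_{jl}|\,\xi^t_{jl},\qquad \xi^t_{jl}=\sgn\bigl(t\,\sfC_{jl}/N-V_{jl}\bigr).
\]
If the bounds on $\sfC$ fail, we replace $t$ by $0$ in this definition; that event is absorbed in the $o_\bbP$ terms below. Let $\bbP_t$ be the law of the array with $A^t$ in place of $A$. Then $\bbP_0=\bbP^\lambda$. The second moment of $\dd\bbP_t/\dd\bbP_0$ is at most $e^{Ct^2}$, since $\prod_{j<l}(1+t^2\sfC_{jl}^2/N^2)\le e^{Ct^2}$. Hence, for every event $\mathcal E$,
\begin{equation}\label{eq:contig}
|\bbP_t(\mathcal E)-\bbP_0(\mathcal E)|\le Ct,\qquad \bbP_t(\mathcal E)\le C\,\bbP_0(\mathcal E)^{1/2}.
\end{equation}
Write $F_s(t)$ and $\av\cdot_{s,t}$ for the modified quantities. By \eqref{eq:contig}, Lemma~\ref{lem:response} holds for every fixed $t$.

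\emph{Step 2: the effect on the free energies.}
We claim that, for fixed $t,t'\in[0,1]$ and $\pi\in\{s,s'\}$,
\begin{equation}\label{eq:incr}
\frac{F_\pi(t')-F_\pi(t)}{\sqrt N}\ge\frac\beta2\,\bbE|J|\,(t'-t)\,\av{x^TM}_{\pi,t}+o_\bbP(1).
\end{equation}
By Jensen's inequality, the left side is at least $\frac\beta2\tr(\Pi(A^{t'}-A^t))$, where $\Pi=\av{x^T\,yy^\top}_{\pi,t}$. This matrix has trace norm at most $1$.

Condition on the array at parameter $t$ and on $\xi^t$. This fixes $\Pi$. The signs then change independently, with probabilities at most $2|\sfC_{jl}|/N$. The conditional variance of the trace is thus at most $CN^{-1}\max_{j<l}A_{jl}^2|\sfC_{jl}|$. Since $\bbE(A_{jl}^2|\sfC_{jl}|)^{5/2}\le C$, this is $O_\bbP(N^{-1/5})$.

A direct computation gives the conditional mean of $A^{t'}_{jl}-A^t_{jl}$ as
\[
\frac1N\cdot\frac{(t'-t)\,|A_{jl}|\,\sfC_{jl}-|t'-t|\,A^t_{jl}\,|\sfC_{jl}|}{1+t\,\xi^t_{jl}\,\sfC_{jl}/N}.
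\]
Replacing the last denominator by $1$ changes this matrix by $O_\bbP(N^{-1/2})$ in Hilbert--Schmidt norm. Let $X$ be the matrix with zero diagonal and off-diagonal entries either $(|A_{jl}|-\bbE|J|)\sfC_{jl}$ or $A^0_{jl}|\sfC_{jl}|$. Given $\sfC$, its entries above the diagonal are independent and centered, and unconditionally $\bbE X_{jl}^4\le C$. So $\bbE\tr X^4\le CN^3$ and $\|X\|_{\rm op}=o_\bbP(N)$. By \eqref{eq:contig}, the same norm bound holds with $A^t$ in place of $A^0$. The diagonal entries of $\sfC/N$ are at most $N^{-1/2}$.

The conditional mean of $A^{t'}-A^t$ is therefore $(t'-t)\bbE|J|\,\sfC/N$, up to $o_\bbP(1)$ in operator norm. Since $\tr(\Pi\sfC)/N=\av{x^TM}_{\pi,t}$, this proves \eqref{eq:incr}.

\emph{Step 3: a chain of perturbations.}
Put $\Delta(t)=(F_s(t)-F_{s'}(t))/\sqrt N$, and let $t<t'$. Apply \eqref{eq:incr} to $s$, and apply it to $s'$ with $t$ and $t'$ exchanged. The second main term is nonnegative because $x^T<0$ on $\mathcal O_{s'}$. Adding the two gives
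\[
\Delta(t')-\Delta(t)\ge c\,(t'-t)\,\av M_{s,t}+o_\bbP(1).
\]
Fix an integer $k\ge2$ and let $t_i=i/k^2$ for $1\le i\le k$. By Lemma~\ref{lem:response}, the probability that some increment $\Delta(t_{i+1})-\Delta(t_i)$ is at most $2\delta$ tends to zero as $N\to\infty$ and then $\delta\downarrow0$. If all increments exceed $2\delta$, at most one $i$ has $|\Delta(t_i)|\le\delta$. Hence
\[
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\sum_{i=1}^k\bbP(|\Delta(t_i)|\le\delta)\le1 .
\]
By \eqref{eq:contig}, each term is at least $\bbP(|\Delta(0)|\le\delta)-C/k$. It follows that
\[
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\bbP(|\Delta(0)|\le\delta)\le\frac{1+C}k .
\]
Letting $k\to\infty$ proves the first assertion. The second follows because there are finitely many sign patterns.
\end{proof}

\begin{rem}[Why the two models have different thresholds]
Relative to the largest monomial, the bulk has strength $c_N^{-1}$. In the full model, terms such as $x_1^{p-1}x_2$ distinguish the sign patterns at first order, on the scale $\sqrt N/c_N$. The multilinear model has no such terms. There the first distinction comes from the response of the outside spins, on the scale $\sqrt N/c_N^2$. Both scales are $o(N)$, so neither affects the limiting free energy. Both become $\sqrt N$ at criticality, which matches the lower bound of Theorem~\ref{thm:crit}.
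\end{rem}

\begin{thebibliography}{99}

\bibitem{AW} M. Aizenman and J. Wehr, Rounding effects of quenched randomness on first-order phase transitions, \emph{Comm. Math. Phys.} 130 (1990).

\bibitem{Boe} M. T. Boedihardjo, Injective norm of random tensors with independent entries, arXiv:2412.21193.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{Cha} S. Chatterjee, A general method for lower bounds on fluctuations of random variables, \emph{Ann. Probab.} 47 (2019).

\bibitem{CLS} W.-K. Chen, T.-L. Lu and A. Sen, Universality of annealed complexity in the spherical pure $p$-spin model, arXiv:2610.23701.

\bibitem{CS} A. Crisanti and H.-J. Sommers, The spherical $p$-spin interaction spin glass model: the statics, \emph{Z. Phys. B} 87 (1992).

\bibitem{Erd} P. Erd\H os, On a lemma of Littlewood and Offord, \emph{Bull. Amer. Math. Soc.} 51 (1945).

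\bibitem{GJ} R. Gheissari and A. Jagannath, On the spectral gap of spherical spin glass dynamics, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 55 (2019).

\bibitem{Kim25} T. Kim, Heavy-tailed mixed $p$-spin spherical model: breakdown of ultrametricity and failure of the Parisi formula, arXiv:2506.23987.

\bibitem{Kim26} T. Kim, A sharp universality dichotomy for the free energy of spherical spin glasses, arXiv:2601.08599.

\bibitem{KimC} T. Kim, Regularized bulk universality versus bounded-disorder nonuniversality for annealed complexity of spherical $p$-spin landscapes, arXiv:2607.27613.

\bibitem{KM} A. V. Kolesnikov and E. Milman, Brascamp--Lieb type inequalities on weighted Riemannian manifolds with boundary, \emph{J. Geom. Anal.} 27 (2017); arXiv:1310.2526.

\bibitem{Kul} C. K\"ulske, Metastates in disordered mean-field models: random field and Hopfield models, \emph{J. Stat. Phys.} 88 (1997).

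\bibitem{Led} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society, 2001.

\bibitem{Pan} D. Panchenko, The Parisi ultrametricity conjecture, \emph{Ann. of Math.} 177 (2013).

\bibitem{SS} M. Sawhney and M. Sellke, Free energy universality of spherical spin glasses, arXiv:2408.13701.

\bibitem{Sub} E. Subag, The geometry of the Gibbs measure of pure spherical spin glasses, \emph{Invent. Math.} 210 (2017).

\bibitem{Tal} M. Talagrand, Free energy of the spherical mean field model, \emph{Probab. Theory Related Fields} 134 (2006).

\bibitem{Vil} J. Villain, R. Bidaux, J.-P. Carton and R. Conte, Order as an effect of disorder, \emph{J. Physique} 41 (1980).

\end{thebibliography}
\end{document}
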